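# Limits of inference on correlations from spatial multivariate binary responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ecological surveys record the presence of many species at sites that are often close together. For independent sites, Chakraborty, Ou and Dunson showed that a two-stage posterior for the multivariate probit model recovers each correlation between species at rate $n^{-1/2}$, and they suggested a spatial extension. We show that no method keeps this rate when the $n$ sites lie in a fixed region of $\mathbb R^d$ and the latent fields have a separable Matérn covariance with smoothness $\nu$ and no nugget.

Suppose that the linear predictors are bounded and the correlation matrix has eigenvalues bounded away from zero. Then the Fisher information for a correlation is $O(n^{d/(d+\nu)})$, uniformly in the sites and the number of species. If also $\nu<\min(1,d/2)$ and the predictors are Lipschitz in space, it is $O(n^{1-2\nu/d})$. With the spatial correlation function known, explicit estimators attain both rates with probability bounded away from zero. The first uses designed covariates with known coefficients. The second uses a grid, $d\le2$ and $C^2$ predictors. For exponential spatial correlation and smooth covariates, the best rate in the plane is therefore $n^{-1/4}$. On a line, even complete presence maps admit no consistent estimator.

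## 1 Introduction

Joint species distribution models are used to learn which species occur together after the environment has been accounted for. In the multivariate probit (MVP) model, each of $q$ species has a latent Gaussian variable and is present where that variable is positive. The quantities of interest are the correlations between the latent variables.

Chakraborty, Ou and Dunson (2021) introduced bigMVP, which fits one species at a time and then one pair at a time. They proved that its posteriors contract at rate $n^{-1/2}$ for $n$ independent sites, without any condition on $q$. In their discussion they propose to handle spatial dependence by keeping one correlation matrix for all locations and using spatial likelihoods in the two stages. They give no theory for this extension. We ask how much of the independent-site guarantee any method could retain when a fixed region is sampled more and more densely.

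Results for Gaussian data suggest that nothing should be lost. Some Matérn parameters cannot be estimated consistently on a fixed domain (Zhang, 2004), but the cross-correlation of a separable model can. Velandia et al. (2017) proved that its maximum likelihood estimator is $\sqrt n$-consistent for exponential covariance on an interval. Comparison with Gaussian data therefore bounds the information in binary data only by $O(n)$.

Thresholded Gaussian fields are a standard model for a single binary map (Heagerty and Lele, 1998; De Oliveira, 2000), and Bevilacqua and Araya (2026) consider prediction in this model on a fixed domain. The closest impossibility result we know is due to Weng and Feng (2017), who showed that the common correlation of one exchangeable latent sequence cannot be estimated from its signs. We know of no earlier fixed-domain rate for the correlation between two thresholded fields.

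In this article we obtain such rates. Small-scale fluctuations of a latent field are visible only near the boundary of the range of that species. The correlation between two fields can therefore be learned only where *both* species are near their boundaries. We turn this into an information bound that holds for every arrangement of sites and every $q$. Covariates that vary rapidly in space create more boundaries, so the bound depends on their regularity. Table 1 summarizes the results.

| Linear predictors and field | Lower bound on the error | Attained by |
|---|---|---|
| Bounded; any $d,\nu$ | $n^{-d/(2d+2\nu)}$ | Designed covariates, known coefficients |
| Bounded and Lipschitz; $\nu<\min(1,d/2)$ | $n^{-1/2+\nu/d}$ | Grid, $C^2$ predictors, $d\le2$ |
| Bounded and Lipschitz; $d\le2$, $\nu\ge d/2$ | No polynomial rate | |
| $C^1$; $d=1$, $\nu=1/2$, $q$ fixed | No consistent estimator | |

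*Table 1: Estimating one correlation in model (1), with the eigenvalues of the correlation matrix bounded away from zero. Rates are attained with probability bounded away from zero; see Remark 2.1.*

The lower bound uses a wavelet-type expansion of the field, in the spirit of Benassi, Jaffard and Roux (1997), and discloses each coefficient only to the precision needed to determine the data. This borrows from the revealment method of Schramm and Steif (2010) and from Fisher information bounds for quantized data (Barnes, Han and Özgür, 2020). What is particular to our problem is that a pair of coefficients is nearly uninformative unless both are disclosed.

## 2 The spatial model and two estimators

Sample $i=1,\dots,n$ has a location $s_i\in[0,1]^d$ and covariates $x_i\in\mathbb R^p$. Locations may repeat. For $j=1,\dots,q$ we observe $y_{ij}=1(z_{ij}>0)$, where
$$
z_{ij}=x_i^{\mathrm T}\beta_j+\epsilon_j(s_i),\qquad \operatorname{Cov}\{\epsilon_j(s),\epsilon_k(t)\}=\sigma_{jk}K(s-t).\tag{1}
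$$
The $\epsilon_j$ are jointly Gaussian centered fields, and $\Sigma=(\sigma_{jk})$ is a correlation matrix. The spatial correlation is of Matérn form:
$$
K(s)=\int e^{\mathrm i\omega\cdot s}f(\omega)\,d\omega,\qquad f(\omega)\propto(\kappa^2+|\omega|^2)^{-\nu-d/2},\qquad K(0)=1,
$$
with $\nu,\kappa>0$. The case $\nu=1/2$ is $K(s)=e^{-\kappa|s|}$. Each sample taken alone follows the usual MVP model.

Write $Y=(y_{ij})$ and $B=(\beta_1,\dots,\beta_q)$. We state results for $\sigma_{12}$; other pairs follow by relabeling. The standard bivariate normal density with correlation $\rho$ is $\phi_\rho$.

**Remark 2.1.** For fixed $q$ and bounded predictors, the probability that every species is present at every site stays bounded away from zero as $n$ grows. No estimator can therefore be accurate with probability tending to one at two different correlations. We call a rate *attained* if an estimator has error of that order with probability bounded away from zero. Our lower bounds show that errors of smaller order have probability tending to zero, on average over $\sigma_{12}$.

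### 2.1 Estimation from simultaneous crossings

Suppose the sites form the grid $\{h,2h,\dots,1\}^d$, so that $n=h^{-d}$. Write $y_j(s)$ for the response at $s$, and let $e$ be the first coordinate vector. For a positive integer $a$, put
$$
C_a(s)=\prod_{j=1}^2\{y_j(s+ahe)-y_j(s-ahe)\}.
$$
This is nonzero only if both species change status across the segment. Its sign records whether they change in the same direction. Define
$$
\Gamma(\rho)=\frac{\int\xi_1\xi_2\,\phi_\rho(\xi)\,d\xi}{\int|\xi_1\xi_2|\,\phi_\rho(\xi)\,d\xi}
=\frac{\pi\rho}{2\{\sqrt{1-\rho^2}+\rho\arcsin\rho\}}.
$$
This function maps $[-1,1]$ onto itself and has positive derivative on $(-1,1)$.

> **Algorithm 1: the crossing estimator.**
>
> 1. Let $L$ be the smallest positive integer with $2\nu(2L+1)>d$. For $a=1,\dots,L$, set
> $$v_a=\{1-K(2ahe)\}/2,\qquad c_a=\prod_{b\le L,\ b\ne a}\frac{v_b}{v_b-v_a}.$$
> 2. Let $\bar C$ and $\bar D$ be the averages of $\sum_a c_aC_a(s)/v_a$ and $\sum_a c_a|C_a(s)|/v_a$ over the grid points $s$ for which $s\pm Lhe$ are on the grid.
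> 3. If $\bar D>0$, truncate $\bar C/\bar D$ to $[-1,1]$ and apply $\Gamma^{-1}$ to obtain $\hat\sigma_{12}$. Otherwise set $\hat\sigma_{12}=0$.

The $c_a$ are Richardson extrapolation weights: $\sum_ac_a=1$, and $\sum_ac_av_a^k=0$ for $1\le k<L$. Crossing counts have been used to estimate the roughness of a single process (Feuerverger, Hall and Wood, 1994), and $\bar D$ is a discrete analogue of an occupation density (Geman and Horowitz, 1980).

**Remark 2.2.** Algorithm 1 does not use $B$. If $\nu>d/6$, then $L=1$ and $K$ cancels as well. The ratio $\bar C/\bar D$ is then the number of concordant crossings minus the number of discordant ones, divided by their total.

### 2.2 Estimation with designed covariates

Covariates can act as a dither, as in one-bit covariance estimation from independent samples (Dirksen, Maly and Rauhut, 2022). Take $p=2$, with $\beta_1=(1,0)^{\mathrm T}$ and $\beta_2=(0,1)^{\mathrm T}$ known. At each point $s$ of the grid of mesh $h$, take $m=\lceil h^{-\nu}\rceil$ samples, so that $n=mh^{-d}$. In sample $r=1,\dots,m$, set covariate $j$ equal to
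$$
-1+2\{r-1+U_j(s)\}/m,
$$
where the $U_j(s)$ are independent uniform variables on $(0,1)$, independent of the fields.

Let $\hat\epsilon_j(s)$ be twice the fraction of these samples in which species $j$ is present, minus one. Let $\nabla$ be the forward difference of order $\lceil\nu+d/2\rceil$ with step $he$; higher differences are used in this way by Istas and Lang (1997). Averaging over the grid points at which $\nabla$ is defined, put
$$
\tilde\sigma_{12}=\frac{\operatorname{ave}_s\,\nabla\hat\epsilon_1(s)\,\nabla\hat\epsilon_2(s)}{\operatorname{Var}\{\nabla\epsilon_1(s)\}}.\tag{2}
$$

## 3 Theory

Let $I_n$ be the Fisher information for $\sigma_{12}$ in the whole array $Y$, when $B$, $K$ and all other correlations are known. The constants $c,C>0$ may change from line to line. They depend only on $d,\nu,\kappa$ and the constants in the assumptions, and never on $n$, $p$, $q$ or the sites.

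### 3.1 Assumptions

**Assumption 3.1 (Regularity).** The smallest eigenvalue of $\Sigma$ is at least $\lambda>0$.

**Assumption 3.2 (Covariates).** There is $\gamma\in[0,\nu]$ with $\gamma<\min(1,d/2)$ such that, for $j=1,2$ and all $i,i'$,
$$
|x_i^{\mathrm T}\beta_j|\le M,\qquad |x_i^{\mathrm T}\beta_j-x_{i'}^{\mathrm T}\beta_j|\le M|s_i-s_{i'}|^\gamma .
$$
For $\gamma=0$, only the first inequality is required.

**Assumption 3.3 (Grid design).** We have $d\in\{1,2\}$ and $\nu<d/2$, and the sites form the grid of Section 2.1. For $j=1,2$, we have $x_i^{\mathrm T}\beta_j=\mu_j(s_i)$, where $\mu_j$ has $C^2$ norm at most $M$.

Assumption 3.2 with $\gamma=0$ follows from the conditions of Chakraborty, Ou and Dunson (2021). Assumption 3.1 implies their condition on the correlations, so our lower bounds apply within their parameter space.

### 3.2 Lower bound analysis

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2,*
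$$
I_n\le C\,n_{\mathrm{eff}},\qquad n_{\mathrm{eff}}=n^{(d-2\gamma)/(d+\nu-\gamma)} .
$$

The exponent is always less than one. It equals $d/(d+\nu)$ for $\gamma=0$ and $1-2\nu/d$ for $\gamma=\nu$. If $d\le2$, $\nu\ge d/2$ and the predictors are bounded and Lipschitz, we may take $\gamma$ arbitrarily close to $d/2$. Then $I_n=O(n^\delta)$ for every $\delta>0$. This covers every planar Matérn field with $\nu\ge1$.

Since $C$ does not depend on $q$ or the sites, neither additional species nor a different fixed arrangement of sites escapes the bound. The proof is in Section S.1.1. The next result converts it into a statement about posteriors.

**Corollary 3.5.** *Suppose Assumption 3.2 holds. Fix all parameters except $\sigma_{12}$, and let $H$ be a compact interval of values for which Assumption 3.1 holds. For every data-dependent probability measure $\Pi(\cdot\mid Y)$ on $\mathbb R$ and every $\delta>0$,*
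$$
\frac1{|H|}\int_H E_\sigma\,\Pi([\sigma-\delta,\sigma+\delta]\mid Y)\,d\sigma\le2\delta\big(|H|^{-1}+Cn_{\mathrm{eff}}^{1/2}\big).
$$

*Proof.* Let $p_\sigma(y)$ be the probability of the array $y$. By Cauchy–Schwarz, $\sum_y|\partial_\sigma p_\sigma(y)|\le I_n^{1/2}$. Integrating over $H$ gives
$$
\sum_y\sup_{\sigma\in H}p_\sigma(y)\le1+C|H|n_{\mathrm{eff}}^{1/2}.
$$
For each $y$, we also have $\int\Pi([\sigma-\delta,\sigma+\delta]\mid y)\,d\sigma=2\delta$. Combining the two proves the claim. ∎

Here $\Pi$ may be an exact marginal posterior under any prior, a two-stage approximation, or a point mass at an estimate. In particular, intervals of length $O(n^{-1/2})$, as in the independent-site theory, have average coverage tending to zero.

### 3.3 Upper bound analysis

The exponent in Theorem 3.4 cannot be lowered at $\gamma=\nu$ when $d\le2$, or at $\gamma=0$ in any dimension.

**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.3 hold and $n\ge C$. Then $P(\bar D>c)\ge c$, and for every $t>0$,*
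$$
E\{(\hat\sigma_{12}-\sigma_{12})^2\,1(\bar D>t)\}\le Ct^{-2}n^{-(1-2\nu/d)} .
$$
*Moreover, $cn^{1-2\nu/d}\le I_n\le Cn^{1-2\nu/d}$.*

For exponential correlation in the plane, $n$ grid sites thus carry information of exact order $\sqrt n$. Algorithm 1 uses two columns of $Y$ and $O(n)$ operations, and no analysis of all $q$ columns improves its rate. The proof is in Section S.1.2.

**Theorem 3.7.** *Let $d\ge1$ and $\nu>0$, and use the design of Section 2.2 with $n\ge C$. The event $\mathcal A=\{\max_{j=1,2}\sup_{s\in[0,1]^d}|\epsilon_j(s)|<1\}$ has probability at least $c$, and*
$$
E\{(\tilde\sigma_{12}-\sigma_{12})^2\,1_{\mathcal A}\}\le Cn^{-d/(d+\nu)},
$$
*where the expectation includes the random design.*

Corollary 3.5 applies conditionally on the design, with $\gamma=0$. Hence $n^{-d/(2d+2\nu)}$ is the best rate over all sites and bounded predictors chosen independently of the fields. For exponential correlation in the plane, it is $n^{-2/5}$. The proof is in Section S.1.3.

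### 3.4 Analysis of a transect

For exponential correlation on a line, Gaussian data give the rate $n^{-1/2}$ (Velandia et al., 2017). Binary data with smooth covariates do not give consistency.

**Theorem 3.8.** *Let $d=1$ and $K(s)=e^{-\kappa|s|}$. Fix $q\ge2$ and a $C^1$ covariate function $x(s)$. Let $Q_{B,\Sigma}$ be the joint law of the complete maps*
$$
y_j(s)=1\{x(s)^{\mathrm T}\beta_j+\epsilon_j(s)>0\},\qquad s\in[0,1],\quad j\le q .
$$
*These laws are mutually absolutely continuous for all $B$ and all positive definite correlation matrices $\Sigma$.*

Equivalent laws have the same limits in probability. So no sequence of estimators is consistent at two different values of $\sigma_{12}$, even after restriction to a fixed set of maps of positive probability. The proof is in Section S.1.4.

## 4 Discussion

In model (1), the pairwise strategy of bigMVP remains rate-optimal in the settings of Theorems 3.6 and 3.7, but the rate $n^{-1/2}$ is out of reach for every method. The loss comes from thresholding and spatial dependence together, since each taken alone preserves that rate.

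The results concern a fixed region, a separable covariance and no nugget. They do not cover growing regions, sequentially chosen sites, or an added site-level noise that has the same correlation matrix $\Sigma$. We have not proved that Theorem 3.4 is sharp for $0<\gamma<\nu$, or for $\gamma=\nu$ when $d\ge3$. For planar fields with $\nu\ge1$ and smooth covariates, the exact subpolynomial order of the information remains open.

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Benassi, A., Jaffard, S. and Roux, D. (1997). Elliptic Gaussian random processes. *Rev. Mat. Iberoam.* 13.

Bevilacqua, M. and Araya, H. (2026). Kriging beyond Gaussianity: fixed-domain asymptotic optimality. arXiv:2610.24115.

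Chakraborty, A., Ou, R. and Dunson, D. B. (2021). Bayesian inference on high-dimensional multivariate binary responses. arXiv:2106.02127.

De Oliveira, V. (2000). Bayesian prediction of clipped Gaussian random fields. *Comput. Statist. Data Anal.* 34.

Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one-bit quantization. *Ann. Statist.* 50.

Feuerverger, A., Hall, P. and Wood, A. T. A. (1994). Estimation of fractal index and fractal dimension of a Gaussian process by counting the number of level crossings. *J. Time Ser. Anal.* 15.

Geman, D. and Horowitz, J. (1980). Occupation densities. *Ann. Probab.* 8.

Heagerty, P. J. and Lele, S. R. (1998). A composite likelihood approach to binary spatial data. *J. Amer. Statist. Assoc.* 93.

Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33.

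Mörters, P. and Peres, Y. (2010). *Brownian Motion*. Cambridge University Press.

Schramm, O. and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Velandia, D., Bachoc, F., Bevilacqua, M., Gendre, X. and Loubes, J.-M. (2017). Maximum likelihood estimation for a bivariate Gaussian process under fixed domain asymptotics. *Electron. J. Stat.* 11. arXiv:1603.09059.

Weng, H. and Feng, Y. (2017). On the estimation of correlation in a binary sequence model. arXiv:1712.09694.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* 99.

---

# Supplementary materials

## S.1 Proofs of the main results

Lemmas S1 and S2 and the standard facts (F1)–(F3) are collected in Section S.2.

### S.1.1 Proof of Theorem 3.4

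Choose $\eta\in(0,1)$ with $\eta(d+\nu-\gamma)<d-2\gamma$, and then choose $A>d/\eta$. Let $\psi_l$ be the functions of Lemma S1, indexed by $l=(k,u)$ with $k\ge0$ and $u\in\mathbb Z^d$. Put $r_{il}=1+|2^ks_i-u|$. The lemma gives
$$
|\psi_l(s_i)|\le C2^{-k\nu}r_{il}^{-4A-d-1}.\tag{S.1}
$$

**Step A) Reduction to finitely many coefficients.** For a finite index set $\Lambda$, let $K_\Lambda(s,t)=\sum_{l\in\Lambda}\psi_l(s)\psi_l(t)$. As $\Lambda$ increases to the full index set, $K_\Lambda(s,t)\to K(s-t)$ uniformly on the cube. This follows from Dini's theorem on the diagonal and Cauchy–Schwarz.

The covariance matrix of the fields at the distinct sites is nonsingular, since $f>0$. Each value of $Y$ corresponds to a product of intervals for these field values. The probability of such a product is either identically zero or a positive smooth function of the nonsingular covariance matrix. Hence the information computed with $K_\Lambda$ converges to $I_n$.

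It therefore suffices to prove the bound, uniformly over large $\Lambda$, when
$$
\epsilon_j=\sum_{l\in\Lambda}a_{lj}\psi_l,\qquad a_l\ \text{independent }\mathrm N(0,\Sigma).
$$
By (F1), we may assume that $K_\Lambda(s,0)\ge c$ on the cube.

**Step B) Reduction to two species.** Let $W=(a_{lj}:l\in\Lambda,\ j\ge3)$. For $j=1,2$, write
$$
a_{lj}=E(a_{lj}\mid W)+\tau_j\xi_{lj},\qquad \operatorname{Var}\xi_{lj}=1.
$$
The pairs $\xi_l=(\xi_{l1},\xi_{l2})$ are independent of each other and of $W$, with a common density $\phi_\rho$. The residual covariance matrix is a Schur complement of $\Sigma$, so its eigenvalues are at least $\lambda$. Thus $\lambda\le\tau_j^2\le1$ and $|\rho|\le1-\lambda$.

The law of $W$, the regression coefficients and the $\tau_j$ do not depend on $\sigma_{12}$. Also $d\rho/d\sigma_{12}=1/(\tau_1\tau_2)\le1/\lambda$. Let $S_l=\partial_\rho\log\phi_\rho(\xi_l)$. For any statistic $T$ that determines $Y$,
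$$
I_n\le\lambda^{-2}E\Big[E\Big(\sum_lS_l\,\Big|\,T\Big)^2\Big].\tag{S.2}
$$

**Step C) A partition into boxes.** For $\Delta\in3^{\mathbb Z}$, let $\mathcal Q_\Delta$ be the partition of $\mathbb R$ into the intervals $\Delta(m-\frac12,m+\frac12]$, $m\in\mathbb Z$. These partitions are nested. Put $g(v)=\min(v^{1/2},v^2)$. For $t\in2^{\mathbb Z}$, let $\Delta_{il}(t)$ be the largest power of $3$ not exceeding $c_0r_{il}^{4A}g(t2^{k\nu})$. By (S.1), if the constant $c_0$ is small enough,
$$
\sum_l\Delta_{il}(t)|\psi_l(s_i)|\le Cc_0\,t\sum_{k\ge0}\min\{(t2^{k\nu})^{-1/2},\,t2^{k\nu}\}\le t .
$$

Fix $W$, a sample $i$ and $j\in\{1,2\}$. Then $z_{ij}$ is a nonconstant affine function of $(\xi_{lj})_l\in\mathbb R^\Lambda$. It varies by at most $t$ on each box of the product partition $\prod_l\mathcal Q_{\Delta_{il}(t)}$. These product partitions are nested in $t$.

Call a box *pure* if $y_{ij}$ is constant on it. The box containing a given point is pure when $t<|z_{ij}|$. It is not pure for large $t$, because it increases to $\mathbb R^\Lambda$. Almost every point therefore has a largest pure level $t_{ij}$, and $t_{ij}\ge|z_{ij}|/2$. By nesting, the maximal pure boxes form a partition up to a null set.

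Intersect these partitions over $i$. The result is a countable partition into boxes, on each of which the whole $j$th column of $Y$ is constant. In the box containing $(\xi_{lj})_l$, the $l$th side $J_{lj}$ belongs to $\mathcal Q_{\Delta}$ with $\Delta=\min_i\Delta_{il}(t_{ij})$. Since $g(bv)\le b^2g(v)$ for $b\ge1$,
$$
|J_{lj}|\ge c\,g(D_{lj}),\qquad D_{lj}=\min_i2^{k\nu}r_{il}^{2A}|z_{ij}|.\tag{S.3}
$$

Let $T$ consist of $W$ and the two boxes. It determines $Y$. Given $T$, the pairs $\xi_l$ are still independent, each with density $\phi_\rho$ restricted to $J_{l1}\times J_{l2}$. Both the variance and the conditional variance of $\sum_lS_l$ are therefore sums over $l$. Subtracting their expectations gives
$$
E\Big[E\Big(\sum_lS_l\,\Big|\,T\Big)^2\Big]=\sum_lE\bar S_l^2,\qquad \bar S_l=E(S_l\mid T).\tag{S.4}
$$
Put $G_l=1+|\xi_{l1}|+|\xi_{l2}|$ and $D_l=\max(D_{l1},D_{l2})$. Lemma S2 and (S.3) yield
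$$
\bar S_l^2\le CG_l^{10}(1+D_l)^{-3}.\tag{S.5}
$$

**Step D) The chance that both species are near their thresholds.** Define $N_l=2^{-k(\nu-\gamma)}\sum_ir_{il}^{-A}$. We claim that, for $v\ge1$,
$$
E\{G_l^{10}1(D_l\le v)\}\le Cv^22^{-2k\gamma}\min(N_l^2,N_l^{2\gamma/A}).\tag{S.6}
$$

Let $\psi(s)=(\psi_l(s))_{l\in\Lambda}$ and $e_0=\psi(0)/\|\psi(0)\|$. Put $b(s)=e_0^{\mathrm T}\psi(s)$, so that $c\le b(s)\le1$. Let $\zeta_j$ be the component of $(\xi_{lj})_l$ along $e_0$. Let $\mathcal F$ be generated by $W$ and the components of both vectors orthogonal to $e_0$. Then $(\zeta_1,\zeta_2)$ has density $\phi_\rho$ and is independent of $\mathcal F$, and
$$
\frac{z_{ij}}{\tau_jb(s_i)}=\zeta_j-m_{ij}
$$
with $m_{ij}$ measurable with respect to $\mathcal F$.

If $D_{lj}\le v$, then $\zeta_j$ lies in the $\mathcal F$-measurable set
$$
\mathcal Z_j=\bigcup_i\big\{\zeta:\ |\zeta-m_{ij}|\le Cv2^{-k\nu}r_{il}^{-2A}\big\}.
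$$
We also have $G_l\le G_l'(1+|\zeta_1|+|\zeta_2|)$, where $G_l'$ is $\mathcal F$-measurable and has bounded moments of every order. The function $(1+|\zeta_1|+|\zeta_2|)^{10}\phi_\rho(\zeta)$ is bounded. Conditioning on $\mathcal F$ and applying Hölder's inequality therefore bounds the left side of (S.6) by
$$
C\,\big\||\mathcal Z_1|\big\|_{L^4}\,\big\||\mathcal Z_2|\big\|_{L^4},
$$
where $|\mathcal Z_j|$ denotes Lebesgue measure.

Adding the lengths of the intervals gives $|\mathcal Z_j|\le Cv2^{-k\gamma}N_l$. This proves (S.6) when $N_l\le1$.

When $N_l>1$, put $R=N_l^{1/A}$. The intervals with $r_{il}>R$ have total length at most
$$
Cv2^{-k\nu}R^{-A}\sum_ir_{il}^{-A}=Cv2^{-k\gamma}.
$$
The remaining sites lie in a ball of radius $R2^{-k}$. Their intervals cover a length of at most $Cv2^{-k\nu}$ plus the oscillation of $z_{ij}/\{\tau_jb(s_i)\}$ over those sites.

To bound this oscillation, choose $\gamma'\in(0,1)$ with $\gamma\le\gamma'\le\nu$. By (F1),
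$$
|b(s)-b(t)|^2\le\|\psi(s)-\psi(t)\|^2=E\{\epsilon_j(s)-\epsilon_j(t)\}^2\le C|s-t|^{2\gamma'} .
$$
By (F2) and Assumption 3.2, $\max_i|z_{ij}|$ has bounded $L^4$ norm, and the oscillation of $z_{ij}$ over the ball has $L^4$ norm at most $C(R2^{-k})^\gamma$. Since $b\ge c$, the latter bound also holds for $z_{ij}/\{\tau_jb(s_i)\}$. Thus $|\mathcal Z_j|$ has $L^4$ norm at most $Cv2^{-k\gamma}N_l^{\gamma/A}$, which proves (S.6).

**Step E) Summation.** Split (S.5) according to the dyadic size of $1+D_l$ and apply (S.6). Since $2\gamma/A<\eta<1$, we obtain
$$
E\bar S_l^2\le C2^{-2k\gamma}\min(N_l,N_l^\eta).
$$

Put $m_k=n2^{-k(d+\nu-\gamma)}$. Since $A>d$, we have $\sum_uN_{(k,u)}\le C2^{kd}m_k$. We also have
$$
\sum_uN_{(k,u)}^\eta\le C2^{kd}m_k^\eta .
$$
For the $O(2^{kd})$ indices with $|u|\le2\sqrt d\,2^k$, this follows from concavity. For the others, use $N_{(k,u)}\le C2^{kd}m_k|u|^{-A}$ and $\eta A>d$.

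Combining these estimates with (S.2) and (S.4),
$$
I_n\le C\sum_{k\ge0}2^{k(d-2\gamma)}\min(m_k,m_k^\eta).
$$
While $m_k\ge1$, the terms increase geometrically, by the choice of $\eta$. Once $m_k<1$, they decrease with ratio $2^{-\nu-\gamma}$. The change occurs at $2^k\asymp n^{1/(d+\nu-\gamma)}$, where the term is of order $n_{\mathrm{eff}}$. ∎

### S.1.2 Proof of Theorem 3.6

Write $\rho=\sigma_{12}$ and $z_j=\mu_j+\epsilon_j$. Note that $|\rho|\le1-\lambda$ and $\nu<1$. By (F1), $v_a\sim c(ah)^{2\nu}$, so the weights $c_a$ are bounded. Define
$$
U_a(s)=\frac{C_a(s)-\Gamma(\rho)|C_a(s)|}{v_a},\qquad U(s)=\sum_ac_aU_a(s),\qquad w(\xi)=\xi_1\xi_2-\Gamma(\rho)|\xi_1\xi_2| .
$$
The function $w$ is even, and $\int w\phi_\rho=0$. The main task is to prove
$$
E\{\bar C-\Gamma(\rho)\bar D\}^2\le Ch^{-2\nu}/n.\tag{S.7}
$$

**Step A) One segment.** Put
$$
m_j=\frac{z_j(s+ahe)+z_j(s-ahe)}2,\qquad \xi_j=\frac{z_j(s+ahe)-z_j(s-ahe)}{2\sqrt{v_a}} .
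$$
The pairs $m$ and $\xi$ are independent. Their coordinates have variances $1-v_a$ and $1$, and means $\mu_j(s)+O(h^2)$ and $O(h^{1-\nu})$, respectively. Almost surely,
$$
C_a(s)=\prod_{j=1}^2\operatorname{sign}(\xi_j)\,1(|m_j|<\sqrt{v_a}|\xi_j|).
$$
Let $p$ be the density of $(m,\xi)$. Substituting $m_j=\sqrt{v_a}u_j\xi_j$ gives
$$
EU_a(s)=\int_{\mathbb R^2}\int_{[-1,1]^2}w(\xi)\,p\big((\sqrt{v_a}u_j\xi_j)_j,\xi\big)\,du\,d\xi.\tag{S.8}
$$
The same formula with $|\xi_1\xi_2|$ in place of $w$ shows that, uniformly as $h\to0$,
$$
E|C_a(s)|/v_a=4\phi_\rho\{\mu_1(s),\mu_2(s)\}\int|\xi_1\xi_2|\phi_\rho(\xi)\,d\xi+o(1).\tag{S.9}
$$
In particular, $EU(s)^2\le Ch^{-2\nu}$.

**Step B) Two distant segments.** Let $r=|s-t|\ge R_0h$, where $R_0$ is a large constant, and put $\delta=h/r$. Let $(m',\xi')$ be the variables for site $t$ and lag $b$. Define
$$
T=\begin{pmatrix}1&K(s-t)\\K(s-t)&1\end{pmatrix}^{-1/2},\quad
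\zeta_j=T\binom{m_j}{m_j'},\quad
\alpha=\sqrt{v_a}\,T\binom10,\quad
\alpha'=\sqrt{v_b}\,T\binom01 .
$$
The eigenvalues of $T$ are $O(1)$ on $(1,1)^{\mathrm T}$ and $O(r^{-\nu})$ on $(1,-1)^{\mathrm T}$. Hence $|\alpha|,|\alpha'|=O(\delta^\nu)$ and $(\det T)^2=O(r^{-2\nu})$. Taylor's theorem and (F1) give the following.

* The covariance matrix of $\zeta_j$ is $I-\alpha\alpha^{\mathrm T}-\alpha'\alpha'^{\mathrm T}+\Xi$ with $\Xi=O(\delta^2)$. This is because $\operatorname{Cov}(m_j,m_j')=K(s-t)+O(h^2r^{2\nu-2})$.
* The mean of $\zeta_j$ is $T\{\mu_j(s),\mu_j(t)\}^{\mathrm T}+O(\delta^2)$. The leading term is bounded, since $\mu_j$ is Lipschitz, and it does not depend on the lags.
* The vector $\vartheta=\{\operatorname{Cov}(\xi_1,\zeta_1),E\xi_1,E\xi_2\}$ is $O(\delta^{1-\nu})$. So is the corresponding vector $\vartheta'$ for $\xi'$.
* The covariance $\chi=\operatorname{Cov}(\xi_1,\xi_1')$ is $O(\delta^{2-2\nu})$.

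By separability, these quantities and $\rho$ determine the joint density $\tilde p$ of $(\zeta_1,\zeta_2,\xi,\xi')$. The substitution of Step A gives $E\{U_a(s)U_b(t)\}=(\det T)^2G$, where
$$
G=\int w(\xi)w(\xi')\,\tilde p\big((\alpha u_j\xi_j+\alpha'u_j'\xi_j')_j,\ \xi,\ \xi'\big)\,du\,du'\,d\xi\,d\xi' .
$$

Regard $G$ as a function of the free parameters $\alpha,\vartheta,\alpha',\vartheta',\chi,\Xi$ and the means of $\zeta_1,\zeta_2$. For large $R_0$, the covariance matrix is uniformly nonsingular over the relevant parameter range. Differentiation under the integral then shows that $G$ has bounded derivatives of every fixed order. It has three further properties.

1. It is even in $\alpha$, by the substitution $u\mapsto-u$.
2. It is unchanged by $(\vartheta,\chi)\mapsto(-\vartheta,-\chi)$, by the substitution $(u,\xi)\mapsto(-u,-\xi)$.
3. It vanishes when $(\alpha,\vartheta,\chi)=0$, because the factor $\int w\phi_\rho$ then splits off.

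The same properties hold for the primed parameters.

**Step C) Cancellation.** We remove the small parameters in turn. Dropping $\Xi$ and the error in the means of the $\zeta_j$ changes $G$ by $O(\delta^2)$.

At $\chi=0$, the derivative $\partial_\chi G$ is odd in $\vartheta$ and odd in $\vartheta'$. Setting $\chi=0$ therefore changes $G$ by
$$
O(|\chi||\vartheta||\vartheta'|+\chi^2)=O(\delta^{4-4\nu}).
$$

With $\chi=0$, the function $G$ is even in each of $\alpha,\vartheta,\alpha',\vartheta'$. Its second derivatives in $\vartheta$ are even in $(\alpha',\vartheta')$ and vanish at $(\alpha',\vartheta')=0$. Setting $\vartheta=0$ therefore changes $G$ by
$$
O\{|\vartheta|^2(|\alpha'|^2+|\vartheta'|^2)\}=O(\delta^2+\delta^{4-4\nu}).
$$
In the same way, setting $\vartheta'=0$ next changes it by $O(|\vartheta'|^2|\alpha|^2)=O(\delta^2)$.

What remains is a function $G_0(\alpha,\alpha')$ that depends on the lags only through its arguments. It is even in each argument and vanishes when either is zero. The weights $c_a$ annihilate $v_a,\dots,v_a^{L-1}$. Taylor's formula with integral remainder of order $2L$, applied to each argument in turn, gives
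$$
\sum_{a,b}c_ac_bG_0(\alpha,\alpha')=O(\delta^{4\nu L}).
$$
Since $r^{-2\nu}=h^{-2\nu}\delta^{2\nu}$, we conclude that
$$
|E\{U(s)U(t)\}|\le Ch^{-2\nu}\big(\delta^{2+2\nu}+\delta^{4-2\nu}+\delta^{2\nu(2L+1)}\big).
$$

All three exponents exceed $d$, so the sum over distant grid points $t$ is $O(h^{-2\nu})$. The boundedly many points with $r<R_0h$ contribute $O(h^{-2\nu})$, by Step A and Cauchy–Schwarz. This proves (S.7).

**Step D) Conclusions.** The function $\Gamma$ is increasing, and its derivative is bounded below on $[-1+\lambda/2,1-\lambda/2]$. Thus $|\hat\sigma_{12}-\rho|\le C|\bar C/\bar D-\Gamma(\rho)|$ when $\bar D>0$. The risk bound follows from (S.7).

By (S.9) and $\sum_ac_a=1$, we have $E\bar D\ge2c$ for large $n$. Steps A and B, with $|\xi_1\xi_2|$ in place of $w$ and using only the boundedness of $G$, give
$$
E|C_a(s)C_b(t)|/(v_av_b)\le C\max(|s-t|,h)^{-2\nu}.
$$
Since $2\nu<d$, it follows that $E\bar D^2\le C$. The inequality $E\bar D\le c+\{E\bar D^2\,P(\bar D>c)\}^{1/2}$ now bounds $P(\bar D>c)$ away from zero.

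Finally, let the true correlation be $\rho'$ while $\Gamma(\rho)$ is held fixed. The integral (S.8) is smooth in $(\rho',\sqrt{v_a},Em,E\xi)$. Its derivative in $\rho'$ therefore converges uniformly to that of
$$
4\phi_{\rho'}\{\mu_1(s),\mu_2(s)\}\,\{\Gamma(\rho')-\Gamma(\rho)\}\int|\xi_1\xi_2|\phi_{\rho'}(\xi)\,d\xi .
$$
At $\rho'=\rho$, this derivative is at least $c$. The Cramér–Rao inequality for the statistic $\bar C-\Gamma(\rho)\bar D$, together with (S.7), gives $I_n\ge cnh^{2\nu}$. The reverse bound is Theorem 3.4 with $\gamma=\nu$. ∎

### S.1.3 Proof of Theorem 3.7

Write $\epsilon_2=\sigma_{12}\epsilon_1+(1-\sigma_{12}^2)^{1/2}\epsilon'$, where $\epsilon'$ is an independent copy of $\epsilon_1$. By (F3),
$$
P(\mathcal A)\ge P(\sup|\epsilon_1|<1/2)^2>0 .
$$

Counting the positive responses shows that, almost surely on $\mathcal A$, $\hat\epsilon_j(s)$ equals
$$
1-\frac2m\Big\lceil\frac{m\{1-\epsilon_j(s)\}}2-U_j(s)\Big\rceil=:\epsilon_j(s)+e_j(s).
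$$
Use this formula to define $e_j(s)$ on the whole probability space. Given the fields, the $e_j(s)$ are independent and centered, and $|e_j(s)|\le2/m\le2h^\nu$. It suffices to bound the mean squared error of (2) with $\epsilon_j+e_j$ in place of $\hat\epsilon_j$.

Let $k=\lceil\nu+d/2\rceil$. On the lattice, $\nabla\epsilon_j$ has spectral density
$$
|2\sin(t_1/2)|^{2k}\,h^{-d}\sum_{u\in\mathbb Z^d}f\{(t+2\pi u)/h\},\qquad t\in[-\pi,\pi]^d .
$$
This is at most $Ch^{2\nu}$ everywhere, because $2k\ge2\nu+d$. It is at least $ch^{2\nu}$ for $|t_1|\ge1$. Hence $V=\operatorname{Var}\{\nabla\epsilon_1(s)\}\asymp h^{2\nu}$, and the covariance matrix $\Omega$ of $\nabla\epsilon_1$ has operator norm $O(h^{2\nu})$.

Let $N\asymp h^{-d}$ be the number of terms in (2). The sum $\sum_s\nabla\epsilon_1\nabla\epsilon_2$ has mean $NV\sigma_{12}$ and variance $(1+\sigma_{12}^2)\operatorname{tr}\Omega^2=O(Nh^{4\nu})$.

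Each of the three remaining sums is linear in $e_1$ or in $e_2$. Condition on the fields and on the other error vector, and use the bounded operator norm of $\nabla$. Each sum then has second moment $O(Nh^{4\nu})$. Dividing by $(NV)^2$ gives a mean squared error of $O(h^d)=O(n^{-d/(d+\nu)})$. ∎

### S.1.4 Proof of Theorem 3.8

The Cameron–Martin space of a nondegenerate stationary Ornstein–Uhlenbeck process on $[0,1]$ contains all $C^1$ functions. Changing $B$ therefore gives an equivalent law, and we may take $B=0$.

We can write $\epsilon(s)=e^{-\kappa s}X(e^{2\kappa s})$, where $X$ is a Brownian motion with covariance $\Sigma$. So it suffices to consider the signs of $X$ on $[1,e^{2\kappa}]$. Let $R$ be the minimum over this interval of the second smallest of $|X_1(t)|,\dots,|X_q(t)|$. A nondegenerate planar Brownian motion almost surely avoids the origin at positive times (Mörters and Peres, 2010). Hence $R>0$ almost surely.

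Let $\Sigma'$ be another positive definite correlation matrix. Divide the time interval into $N$ equal pieces. Given its values at the endpoints of the pieces, $X$ is their linear interpolation plus independent Brownian bridges with covariance $\Sigma$. Construct $X^N$ from the same endpoint values, using bridges with covariance $\Sigma'$. The endpoint values have a positive density under both matrices. The law of $X^N$ is therefore equivalent to that of a Brownian motion with covariance $\Sigma'$ on this interval.

Couple the bridges as follows. On each piece, choose the index $j$ that minimizes $|X_j|$ at the left endpoint. Both matrices have unit diagonal, so the $j$th coordinates of the two bridges have the same law, and we take them to be equal. Draw the other coordinates of the new bridge from their conditional law, independently across pieces.

Let $\omega_N$ be the largest oscillation, over one piece, of any coordinate of $X$ or $X^N$. Then $\omega_N\to0$ in probability, by continuity of $X$ and the Gaussian tail bound for the maximum of a bridge.

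Suppose $\omega_N<R$. On each piece, the chosen coordinate is identical in the two processes. Every other coordinate starts at distance at least $R$ from zero, so it keeps its initial sign in both. The two collections of sign maps therefore coincide.

If $Q_{0,\Sigma'}(F)=0$, the sign maps of $X^N$ lie in $F$ with probability zero. Consequently,
$$
Q_{0,\Sigma}(F)\le P(\omega_N\ge R)\to0 .
$$
Exchanging $\Sigma$ and $\Sigma'$ completes the proof. ∎

## S.2 Auxiliary results

We use the following standard facts; see Stein (1999) for the Matérn family and Adler and Taylor (2007) for Gaussian suprema.

**(F1)** The Matérn correlation is positive and strictly decreasing in $|s|$. On bounded sets, $1-K(s)\le C|s|^{2\gamma'}$ whenever $0<\gamma'<1$ and $\gamma'\le\nu$. If $\nu<1$, then $1-K(s)\sim c|s|^{2\nu}$ as $s\to0$. In that case the partial derivatives of order $k=1,2$ are $O(|s|^{2\nu-k})$ on bounded sets, for $s\neq0$.

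**(F2)** Consider a centered continuous Gaussian process on a subset of $\mathbb R^d$ of diameter $\delta$. If its increments have standard deviation at most $C|s-t|^{\gamma'}$ with $\gamma'>0$, then its oscillation has $L^4$ norm at most $C'\delta^{\gamma'}$. This follows from Dudley's entropy bound and Gaussian concentration.

**(F3)** A centered continuous Gaussian field on a cube lies in any given uniform ball about zero with positive probability.

**Lemma S1.** *There are real continuous functions $\psi_{k,u}$, for $k\ge0$ and $u\in\mathbb Z^d$, such that $K(s-t)=\sum_{k,u}\psi_{k,u}(s)\psi_{k,u}(t)$ and, for every $N$,*
$$
|\psi_{k,u}(s)|\le C_N2^{-k\nu}(1+|2^ks-u|)^{-N}.
$$

*Proof.* Take a smooth, even dyadic partition $\sum_{k\ge0}\chi_k^2=1$. Here $\chi_0$ is supported in $\{|\omega|\le2\}$, and $\chi_k$ is supported in $\{2^{k-1}\le|\omega|\le2^{k+1}\}$ for $k\ge1$. Each derivative of $\chi_k(2^k\cdot)$ is bounded uniformly in $k$. Set
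$$
\psi_{k,u}(s)=(2\pi2^k)^{-d/2}\int e^{\mathrm i\omega\cdot(s-2^{-k}u)}\chi_k(\omega)f(\omega)^{1/2}\,d\omega .
$$
These functions are real, by evenness. Parseval's identity on $[-\pi2^k,\pi2^k]^d$ gives
$$
\sum_u\psi_{k,u}(s)\psi_{k,u}(t)=\int e^{\mathrm i\omega\cdot(s-t)}\chi_k(\omega)^2f(\omega)\,d\omega .
$$
Summing over $k$ proves the expansion.

After rescaling, $2^{k\nu}\psi_{k,u}(s)$ is a constant times the Fourier transform, at $2^ks-u$, of
$$
\chi_k(2^k\omega)(4^{-k}\kappa^2+|\omega|^2)^{-(2\nu+d)/4}.
$$
These functions have uniformly bounded supports and derivatives. Integration by parts gives the decay. ∎

**Lemma S2.** *Let $|\rho|\le1-\lambda$. For $j=1,2$, let $\xi_j\in J_j\in\mathcal Q_{\Delta_j}$. Put $G=1+|\xi_1|+|\xi_2|$ and $\Delta=\max(\Delta_1,\Delta_2)$. Then*
$$
\Big|\partial_\rho\log\int_{J_1\times J_2}\phi_\rho\Big|\le CG^5(1+\Delta)^{-3}.
$$

*Proof.* The derivative is the conditional mean of the score over the rectangle, and the score grows at most quadratically. If $\Delta\le2G$, the rectangle lies in $[-3G,3G]^2$. The left side is then at most $CG^2$, which suffices.

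Suppose instead that $\Delta=\Delta_1>2G$; the other case is symmetric. Then $J_1=(-\Delta/2,\Delta/2]$. This interval contains $\xi_2$, so it contains $J_2$ by nesting. With $\phi$ and $\Phi$ the standard normal density and distribution function, the probability of the rectangle is $\int_{J_2}\phi(v)H(v)\,dv$, where
$$
H(v)=\Phi\Big(\frac{\Delta/2-\rho v}{\sqrt{1-\rho^2}}\Big)-\Phi\Big(\frac{-\Delta/2-\rho v}{\sqrt{1-\rho^2}}\Big).
$$
For $|v|\le\Delta/2$, the two arguments have opposite signs and absolute values at least $\lambda\Delta/2$. Hence $H\ge2\Phi(\lambda)-1$ and $|\partial_\rho H|\le C\Delta e^{-\lambda^2\Delta^2/8}$. Since $\phi$ does not depend on $\rho$, the logarithmic derivative is at most $C\Delta e^{-\lambda^2\Delta^2/8}\le C(1+\Delta)^{-3}$ in absolute value. ∎
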